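# Limits of local convergence for sequential quadratic programming with relaxed linearized constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu and Yuan proposed a sequential quadratic programming method that uses neither a penalty function nor a filter, and analyzed it locally without assuming independent constraint gradients. We establish three limits on this analysis at solutions satisfying the second-order sufficient condition.

First, for real analytic constraints, the relaxed subproblem admits a uniform one-step contraction if and only if the Jacobian has locally constant rank. Suppose that the rank varies but a Lipschitzian error bound holds. Then at a generic solution, with accurate Hessians and damped Newton normal steps, the starting points that lead to the solution have density zero, whatever the step-sizes in $(0,1]$.

Second, suppose that the relative residual of the linearized constraints is at most $\omega(\|h\|)$, where $\omega$ is nondecreasing and $\omega(v)/v\to\infty$ as $v\downarrow0$, and that the iteration stops at an exactly feasible point. Local convergence from infeasible starting points is possible on all problems with an error bound if and only if $\int_0^1\omega(v)\,dv/v=\infty$.

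Third, the theorem that the full step or its second-order correction is eventually accepted is false as stated. For every choice of the parameters there are regular problems in two variables on which both are always rejected from an open set of starting points, and the convergence is linear with ratio arbitrarily close to one.

**Key words:** sequential quadratic programming, redundant constraints, constant rank, error bound, forcing term, Maratos effect.

## 1. Introduction

We study the equality constrained problem

$$\min\ f(x)\quad\text{s.t.}\quad h(x)=0, \tag{1.1}$$

where $f:\Re^n\to\Re$ and $h:\Re^n\to\Re^m$ have locally Lipschitz second derivatives. Write $g=\nabla f$, $A=[\nabla h_1\ \dots\ \nabla h_m]$ and $v=\|h\|$. At an iterate $x^k$, the sequential quadratic programming (SQP) method of Liu and Yuan [9] computes a normal step $d_p^k$ of length $O(\|A_kh^k\|)$. It then finds the solution $d^k$ of

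$$\min\ (g^k)^Td+\tfrac12d^TB_kd\quad\text{s.t.}\quad A_k^Td=A_k^Td_p^k, \tag{1.2}$$

and sets

$$x^{k+1}=x^k+\alpha_kd^k,\qquad \alpha_k\in(0,1]. \tag{1.3}$$

The constraints of (1.2) are consistent whatever the rank of $A_k$. Decompositions of this Byrd–Omojokun type, with the same bound on the normal step, also underlie the methods for rank-deficient problems in [3, 5, 11].

The local analysis in [9] has three ingredients:

1. Linear independence of the constraint gradients is replaced by the assumption that $A_k$ has the same rank as $A(x^*)$, where $x^*$ is the solution.
2. The linearized constraints are solved accurately: $\|h^k+A_k^Td^k\|\le\theta_kv^k$, with $\theta_k\to0$ for a superlinear step and $\theta_k=O(v^k)$ for a quadratic one.
3. A second-order correction is added so that the fast step will be accepted.

It is natural to ask whether the rank assumption can be weakened to the error bound

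$$\operatorname{dist}(x,\mathcal F)\le C\|h(x)\|\quad\text{locally},\qquad \mathcal F=\{x:h(x)=0\}. \tag{1.4}$$

Behling and Iusem [2] showed that $\mathcal F$ is then a manifold on which the rank is constant, although the rank may increase off $\mathcal F$. Fast convergence in this situation is certainly possible. Stabilized SQP [7, 13] achieves it under the second-order sufficient condition alone.

Several failures of Newton-type methods are known. Wächter and Biegler [12] and Byrd, Marazzi and Nocedal [4] study iterations that stall because the step-sizes tend to zero. Izmailov and Solodov [8] explain slow convergence on degenerate problems by attraction to critical multipliers. Wu, Wang and Hu [14] recently showed that the primal iterates of stabilized SQP need not converge Q-superlinearly.

The work closest to our first result is that of Andreani, Martínez, Ramos and Silva [1]. They identify the weakest condition under which limits of approximate Karush–Kuhn–Tucker (KKT) sequences are KKT points, and for equalities it amounts to constant rank. Thus misleading sequences are known to exist when the rank varies, and systems such as $h=(x_2,x_1x_2)$ are familiar examples. This does not say whether an algorithm generates such sequences, in particular when it starts near a nondegenerate minimizer.

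We prove one result for each ingredient, always under the second-order sufficient condition.

* **The rank.** For analytic $h$, constant rank is necessary for (1.2) to give any uniform one-step contraction (Theorem 3.2). If the rank varies and (1.4) holds, whole runs fail near a generic solution, even with accurate Hessians (Theorem 3.5). With damped Newton normal steps they fail from a set of starting points of density one. If $A(x^*)$ has rank one, they fail on an open cone for all admissible normal steps.
* **The exactness.** For arbitrary directions and step-sizes, an integral test decides which tolerances $\theta_k=\omega(v^k)$ permit local convergence under (1.4), provided that the iteration stops at an exactly feasible point, as it does in [9] (Theorem 4.3). No positive power of $v^k$ passes the test. In the classical theory of inexact Newton methods [6], by contrast, smaller tolerances only improve the guarantees.
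* **The acceptance.** Theorem 4.8 of [9] is false, even with one regular constraint, exact Hessians and exact linearizations (Theorem 5.2).

Section 2 recalls the method and describes the constraints near a feasible point. Sections 3, 4 and 5 contain the three results in the order above.

Norms are Euclidean. Iteration indices are superscripts on vectors and function values, and subscripts otherwise. We write $e=x-x^*$ and $e^k=x^k-x^*$, and omit the argument $x$ when it is clear. The letter $C$ denotes a positive constant, independent of the iterate, whose value may change from line to line.

## 2. The method and the constraints

**2.1. The method.** The normal steps of [9] satisfy two requirements, with constants $\kappa_1>0$ and $\kappa_2\in(0,1)$.

**Condition (a).** $\|d_p\|\le\kappa_1\|Ah\|$.

**Condition (b).** $\|h\|-\|h+A^Td_p\|\ge\kappa_2\|Ah\|^2/\|h\|$ whenever $h\ne0$.

The line search has parameters $\sigma\in(0,1/2)$ and $\xi_1,\xi_2>0$. A step-size $\alpha$ is acceptable if

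$$f(x+\alpha d)-f(x)\le\min\{\sigma\alpha g^Td,\ -\xi_1v(x+\alpha d)\} \tag{2.1}$$

holds together with an upper bound on $v(x+\alpha d)$, which plays no role below. It is also acceptable if

$$v(x+\alpha d)-v(x)\le\min\{\sigma\alpha(\|h+A^Td\|-\|h\|),\ -\xi_2\alpha^2\|d\|^2\}. \tag{2.2}$$

Algorithm 2.2 of [9] takes the largest acceptable $\alpha\le1$. Its implementation takes the first acceptable member of $1,\tau,\tau^2,\dots$, with $\tau=0.6$.

Algorithm 4.1 of [9] adds a correction, used when $\alpha=1$ is rejected and $v$ is small. It computes a normal step $\tilde d_p$ for the residual $h(x+d)$ and solves

$$\min_{\tilde d}\ g^T(d+\tilde d)+\tfrac12(d+\tilde d)^TB(d+\tilde d)\quad\text{s.t.}\quad A^T\tilde d=A^T\tilde d_p. \tag{2.3}$$

The point $x+d+\tilde d$ is accepted only if it passes the test (2.1) in place of $x+d$. Otherwise a line search along $d$ follows.

Both algorithms stop when $\max\{\|g+A\lambda\|,v\}\le\epsilon$, where $\lambda$ is a multiplier of (1.2), or when $\|Ah\|\le\epsilon\min\{v,1\}$. The second test stops them at an exactly feasible iterate, even if $\epsilon=0$. Accordingly, all our sequences end at their first feasible member, if there is one, and that member is regarded as the limit.

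**2.2. The constraints near a feasible point.** Let $\bar x\in\mathcal F$ and $r=\operatorname{rank}A(\bar x)$. Choose a set $\mathcal J$ of $r$ constraints whose gradients at $\bar x$ are independent, and put

$$c=h_{\mathcal J},\qquad G=[\nabla h_j,\ j\in\mathcal J],\qquad p=-G(G^TG)^{-1}c .$$

We call $p=p(x)$ the Newton normal step. Let the columns of $Z$ be an orthonormal basis of the null space of $G(\bar x)^T$. The map $x\mapsto(Z^T(x-\bar x),c(x))$ has a local inverse $X(z,y)$, which is analytic if $h$ is. Except in Section 3.2 we take $\bar x=x^*$.

**Assumption 2.1** *The point $x^*$ is feasible, and the columns of $G(x^*)$ form a basis of the range of $A(x^*)$. For some $\lambda^*$ vanishing outside $\mathcal J$, the function $\ell=f+(\lambda^*)^Th$ satisfies $\nabla\ell(x^*)=0$, and $H=\nabla^2\ell(x^*)$ is positive definite on $T=\{d:A(x^*)^Td=0\}$.*

These are the first- and second-order conditions at $x^*$ in Assumption 4.2 of [9]. They make $x^*$ a regular solution, and hence an isolated KKT point, of the reduced problem $\min\{f:c=0\}$.

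The manifold structure in the next lemma is due to [2]. We include a proof because we need the estimates.

**Lemma 2.2** *Suppose that (1.4) holds near $\bar x$. Then $h=Nc$ near $\bar x$, where $N(x)$ is a continuously differentiable $m\times r$ matrix whose rows in $\mathcal J$ form the identity. Moreover, there are $C_0>0$ and $\eta\in(0,1]$ such that, near $\bar x$ and for all $d$,*

$$\|h+A^Td-N(c+G^Td)\|\le C_0\|c\|\|d\|,\qquad \|Ah\|\ge\eta\|h\|. \tag{2.4}$$

*Proof.* Choose a constant matrix $\bar N$ with $A(\bar x)^T=\bar NG(\bar x)^T$. The derivative of $\varphi=h-\bar Nc$ vanishes at $\bar x$. Let $c(x)=0$, and let $x'$ be a feasible point nearest to $x$. As $x\to\bar x$,

$$\|h(x)\|=\|\varphi(x)-\varphi(x')\|\le o(1)\|x-x'\|\le o(1)\|h(x)\|.$$

Thus $h(X(z,0))=0$ for small $z$, and we may take $N(X(z,y))=\int_0^1\partial_y(h\circ X)(z,sy)\,ds$.

Differentiating $h=Nc$ gives $A^T=NG^T+O(\|c\|)$, which is the first estimate. It also gives $Ah=GN^TNc+O(\|c\|^2)$. The second estimate follows because $N^TN\succeq I$, $G$ has full column rank and $\|c\|\le\|h\|\le C\|c\|$. □

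We record two consequences of (1.4). First, $A$ and $G$ have the same range on $\mathcal F$, so (1.1) and the reduced problem have the same KKT points near $\bar x$. Second,

$$h+A^T(\beta p)=(1-\beta)h+O(v^2),\qquad 0\le\beta\le1. \tag{2.5}$$

Together with (2.4), this shows that the steps $\beta p$, with $\beta\le 1$ bounded away from zero, satisfy Conditions (a)–(b) near $\bar x$ for suitable $\kappa_1,\kappa_2$.

## 3. The rank condition

**3.1. A single step.** When the rank varies, we find almost feasible points at which the null space of $A^T$ is orthogonal to the error. The proof uses the penalization device familiar from derivations of multiplier rules.

**Lemma 3.1** *Let $h$ be analytic near $x^*\in\mathcal F$, and suppose that $\operatorname{rank}A$ is constant on no neighborhood of $x^*$. Then there are a constant $C$ and points $x\ne x^*$, arbitrarily close to $x^*$, at which*

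$$e\in\operatorname{range}A(x),\qquad \|h(x)\|\le C\|e\|^2. \tag{3.1}$$

*Proof.* Take $x^*=0$. Since $\operatorname{rank}A=r+\operatorname{rank}\partial_z(h\circ X)$, some component $\varphi=h_i\circ X$ depends on $z$. Expand

$$\varphi(z,y)-\varphi(0,y)=\sum_{j\ge a}\varphi_j(z,y),\qquad\varphi_a\not\equiv0,$$

where $\varphi_j$ is homogeneous of degree $j$ in $y$. Choose $u$ such that $\psi=\varphi_a(\cdot,u)\not\equiv0$. (If $r=0$, then $y$ and $u$ are absent and $a=0$.) We have $\psi(0)=0$, and

$$\psi_s(z):=s^{-a}[\varphi(z,su)-\varphi(0,su)]\to\psi(z)\qquad(s\downarrow0)$$

uniformly on some ball $\|z\|\le\delta_0$.

By analyticity there are arbitrarily small $\hat z$ with $b=\psi(\hat z)\ne0$. Fix one for which $R=\|X(\hat z,0)\|<\delta_0/2$. Let $z_s$ minimize

$$\Psi_s(z)=\|X(z,su)\|^2+\frac{9R^2}{b^2}(\psi_s(z)-b)^2$$

over the ball, and put $x=X(z_s,su)$. Since $\Psi_s(\hat z)\to R^2$, we have $\Psi_s(z_s)\le4R^2$ for small $s$. Hence

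$$\|z_s\|\le\|x\|\le2R<\delta_0,\qquad|\psi_s(z_s)|\ge|b|/3 .$$

The second inequality and $\psi(0)=0$ give a $\delta_1>0$ with $\|z_s\|\ge\delta_1$ for all small $s$. Fix such an $s$ with $s\|u\|\le\delta_1^2$. Then $x\neq0$ and $\|c(x)\|\le\|x\|^2$. Since $h-\bar Nc=O(\|x\|^2)$ for the matrix $\bar N$ defined by $A(0)^T=\bar NG(0)^T$, we obtain $\|h(x)\|\le C\|x\|^2$, with $C$ independent of $\hat z$.

The minimizer $z_s$ is interior, so $(\partial_zX)^T(x+\nu\nabla h_i(x))=0$ for some scalar $\nu$. The columns of $\partial_zX$ span the null space of $G(x)^T$. Therefore $x+\nu\nabla h_i(x)\in\operatorname{range}G(x)$, which proves (3.1). Finally, $\|x\|\le2R$, and $R$ is arbitrarily small. □

**Theorem 3.2** *Suppose that Assumption 2.1 holds and that $h$ is analytic near $x^*$. The following statements are equivalent.*

*(1) The rank of $A(x)$ is constant near $x^*$.*

*(2) There are $\kappa_1,\kappa_2$ such that, at every $x$ near $x^*$, some normal step satisfying Conditions (a)–(b) gives a solution $d$ of (1.2), with $B=H$, for which $\|e+d\|=O(\|e\|^2)$.*

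*(3) There are $\kappa_1>0$ and $\rho<1$ such that, at every $x$ near $x^*$, some pair $d_p,d$ satisfies Condition (a), $A^Td=A^Td_p$ and $\|e+d\|\le\rho\|e\|$.*

*Proof.* The implication (1) ⇒ (2) is essentially Theorem 4.3 of [9]. Under (1), $A^T$ and $G^T$ have the same null space. Thus $h$ vanishes on the manifold $c=0$, and (1.4) holds. With $d_p=p$, the constraint in (1.2) reads $c+G^Td=0$. Let $P$ be the orthogonal projector onto the null space of $G^T$. Optimality gives $P(\nabla\ell+Hd)=0$, so

$$G^T(e+d)=O(\|e\|^2),\qquad PH(e+d)=O(\|e\|^2).$$

Since $H$ is positive definite on $T$, (2) follows. Clearly (2) implies (3).

Suppose that (1) fails, and take $x$ from Lemma 3.1. If $A^Td=A^Td_p$, then $e^Td=e^Td_p$. By Condition (a),

$$\|e+d\|\ge\frac{e^T(e+d)}{\|e\|}\ge\|e\|-\|d_p\|\ge(1-C\kappa_1\|e\|)\|e\| .$$

Hence (3) fails. □

So the best uniform contraction factor is either zero or at least one, and no choice of $B$ changes this.

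Analyticity cannot be replaced by infinite differentiability. Let $h=(x_2,\exp(-1/x_2^2)\chi(x_1/x_2))$, where $\chi\ne0$ is smooth with compact support in $(-1,1)$, and let $h=0$ when $x_2=0$. The rank varies near $x^*=0$. Nevertheless (3) holds with $d=-x$: take $d_p=(0,-x_2)$ if $|x_1|\ge|x_2|$, and $d_p=-x$ otherwise.

**3.2. Whole sequences.** The points of Lemma 3.1 might be exceptional, and a run might recover after visiting one. We now show that failure of the whole run is typical. Throughout this subsection we assume:

**(R)** *The map $h$ is analytic and satisfies (1.4) near $\bar x\in\mathcal F$, and $\operatorname{rank}A$ is constant on no neighborhood of $\bar x$.*

By Lemma 2.2 this forces $r\ge1$.

A natural instance is $h(Y)=Y^2-I$ on the symmetric matrices, whose zero set is a union of Grassmann manifolds. If $s_i$ are the eigenvalues of $Y$, then (1.4) follows from $||s_i|-1|\le|s_i^2-1|$. The derivative of $h$ has eigenvalues $s_i+s_j$, so it is singular at every feasible $Y\ne\pm I$ and nonsingular almost everywhere. Wherever it is nonsingular, (1.2) returns $d=d_p$ and ignores the objective.

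Let $\Pi(x)$ be the orthogonal projector onto the null space of $A(x)^T$. It is discontinuous at $\mathcal F$, but it becomes regular at most points in polar coordinates around $\mathcal F$. This is the usual blow-up construction.

**Lemma 3.3** *Under (R), there are a neighborhood $U$ of $\bar x$ and a proper analytic subset $\Sigma$ of the connected manifold $\mathcal F\cap U$ with the following property. Let $x^*=X(z^*,0)\in(\mathcal F\cap U)\setminus\Sigma$. For every $u$ outside the zero set of a nonzero homogeneous polynomial, the map*

$$(z,s,u')\mapsto\Pi(X(z,su')),\qquad s\ne0,$$

*extends analytically to a neighborhood of $(z^*,0,u)$. Its value $\Pi_u$ at that point is the orthogonal projector onto a proper subspace of $T$.*

*Proof.* Let $U$ be the image under $X$ of a product of small balls, and let $\bar r>r$ be the largest rank of $A$ on $U$. Let $\pi_j$ be the $j$th elementary symmetric function of the eigenvalues of $S=AA^T$. Define the analytic functions

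$$\Delta=\pi_{\bar r},\qquad R=\sum_{j=0}^{\bar r}(-1)^j\pi_{\bar r-j}S^j .$$

The set where $\Delta>0$ is dense. On it, $S$ has $\bar r$ nonzero eigenvalues $s_i$, and $R=\prod_i(s_iI-S)=\Delta\Pi$. By continuity, $\|R\|\le\Delta$ throughout $U$.

Let $\Delta_a(z,y)$ be the first term that does not vanish identically in the expansion of $\Delta\circ X$ into homogeneous polynomials in $y$. Then

$$\Delta(X(z,su))=s^a\tilde\Delta(z,s,u),$$

where $\tilde\Delta$ is analytic and $\tilde\Delta(z,0,u)=\Delta_a(z,u)$. Since $\|R\|\le\Delta$, we also have $R(X(z,su))=s^a\tilde R(z,s,u)$ with $\tilde R$ analytic. Put

$$\Sigma=\{X(z,0):\Delta_a(z,\cdot)\equiv0\}.$$

If $\Delta_a(z^*,u)\ne0$, then $\tilde R/\tilde\Delta$ is the required extension. Its value $\Pi_u$ is a limit of orthogonal projectors of rank $n-\bar r$ whose ranges lie in the null spaces of $G(x)^T$. It therefore projects onto a subspace of $T$ of dimension $n-\bar r<n-r$. □

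The exceptional set is negligible in terms of objectives too. The vectors $a$ for which $f(x)-a^Tx$ has a KKT point in $\Sigma$ form the image of $\Sigma\times\Re^r$ under $(x,\lambda)\mapsto g(x)+G(x)\lambda$. This is the image of a null subset of an $n$-dimensional manifold under a $C^1$ map, so it has measure zero.

The optimality residual seen by (1.2) is

$$E=\|w\|+\|c\|,\qquad w=\Pi g=\Pi\nabla\ell .$$

Note that $E\le C\|e\|$. The next lemma shows that $E$ decreases as long as $\Pi$ changes slowly. A superscript $+$ denotes evaluation at $x+\alpha d$.

**Lemma 3.4** *Let Assumption 2.1 hold, and let $\beta\in(0,1/2]$ and $\kappa>0$. There are $\delta,C>0$ such that, for each $L>0$, the following holds in a neighborhood of $x^*$ depending on $L$. Suppose that $B$ is symmetric and*

$$\|B-H\|\le\delta,\qquad\|d_p\|\le\kappa\|c\|,\qquad\|c+G^Td_p\|\le(1-\beta)\|c\|. \tag{3.2}$$

*Then (1.2) has a unique solution $d$, and for $\alpha\in(0,1]$,*

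$$\|d\|\le CE,\qquad\|c^+\|\le(1-\alpha\beta)\|c\|+C\alpha E^2. \tag{3.3}$$

*If in addition $\|\Pi^+-\Pi\|\le L\alpha\|d\|$, then*

$$\|w^+\|\le(1-\alpha)\|w\|+\alpha\beta E/8,\qquad E^+\le(1-\alpha\beta/2)E. \tag{3.4}$$

*Proof.* For small $\delta$ and $\|e\|$, the matrix $B$ is uniformly positive definite on the null space of $G^T$, which contains that of $A^T$. So the solution is unique, and it satisfies $w+\Pi Bd=0$. With $t=d-d_p$ we get $t^TBt=-t^Tw-t^TBd_p$, whence $\|d\|\le CE$. Taylor's theorem and $G^Td=G^Td_p$ give the rest of (3.3).

Next write $w^+=\Pi\nabla\ell^++(\Pi^+-\Pi)\nabla\ell^+$. Using $\Pi Bd=-w$ and $\|\nabla\ell^+\|\le C\|e\|$, we obtain

$$\|w^+-(1-\alpha)w\|\le C\alpha E\,[\delta+(1+L)\|e\|].$$

Choose first $\delta$, and then the neighborhood, so that this bound and the term $C\alpha E^2$ in (3.3) are each at most $\alpha\beta E/8$. Adding the estimates for $\|w^+\|$ and $\|c^+\|$ proves (3.4). □

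**Theorem 3.5** *Suppose that (R) holds, that $x^*\in(\mathcal F\cap U)\setminus\Sigma$, and that $f$ is any objective satisfying Assumption 2.1 at $x^*$. Consider sequences (1.2)–(1.3) with arbitrary $\alpha_k\in(0,1]$ and symmetric $B_k$ satisfying $\|B_k-H\|\le\delta$.*

*(1) Fix $\beta\in(0,1/2]$, and let $d_p^k=\beta_kp(x^k)$ with $\beta_k\in[\beta,1-\beta]$. There are $\delta>0$ and an open subset $\Omega$ of the unit sphere, of full measure, with the following property. For each compact $\Omega'\subset\Omega$ there are $\rho_0,\gamma_0>0$ such that, if $0<\|e^0\|\le\rho_0$ and $e^0/\|e^0\|\in\Omega'$, then*

$$\|e^k\|\ge\gamma_0\|e^0\|\quad\text{for all }k,$$

*and $\{x^k\}$ converges to a point that is not a KKT point. In particular, the starting points within distance $\rho$ of $x^*$ from which some such sequence converges to $x^*$ have outer measure $o(\rho^n)$.*

*(2) Suppose that $r=1$, and allow arbitrary normal steps satisfying Conditions (a)–(b) with fixed $\kappa_1,\kappa_2$. There are $\delta>0$ and a nonempty open cone such that $\|e^k\|\ge\|e^0\|/2$ for all $k$ whenever $e^0$ lies in the cone and is sufficiently small.*

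*Proof.* In case (1) the normal steps clearly satisfy (3.2). In case (2), $N$ is a column with $\|N\|\ge1$, and Conditions (a)–(b) together with (2.4) give

$$\|N\|\,|c+G^Td_p|\le(1-\kappa_2\eta^2)\|N\||c|+C|c|^2 .$$

So (3.2) holds near $x^*$ with $\beta=\kappa_2\eta^2/2$. In both cases take $\delta$ from Lemma 3.4, and put $\rho=\|e^0\|$.

If Lemma 3.4 applies at $x^0,\dots,x^k$ and (3.4) holds for the steps $0,\dots,k-1$, then summation gives

$$\sum_{j=0}^k\alpha_jE_j\le3E_0/\beta\le C\rho,\qquad\sum_{j=0}^k\|x^{j+1}-x^j\|\le C\rho. \tag{3.5}$$

**Case (1).** For $\zeta\notin T$ put $u(\zeta)=G(x^*)^T\zeta/\|G(x^*)^T\zeta\|$. For each $u$ covered by Lemma 3.3, let $Q_u\ne0$ be the orthogonal projector onto the orthogonal complement of $\operatorname{range}\Pi_u$ in $T$. Let $\Omega$ consist of the unit vectors $\zeta\notin T$ for which $u(\zeta)$ is covered by the lemma and $Q_{u(\zeta)}\zeta\ne0$.

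This set is open. The vector $u(\zeta)$ depends only on the component of $\zeta$ in $T^\perp$. For almost every such component, the equation $Q_{u(\zeta)}\zeta=0$ confines the component in $T$ to a proper subspace. By Fubini's theorem, $\Omega$ has full measure.

Fix $\Omega'$, and let $C'$ denote constants that may depend on it. Let $e^0=\rho\zeta$ with $\zeta\in\Omega'$, and write $u=u(\zeta)$. Give each infeasible point $x=X(z,c)$ the polar coordinates

$$\Theta(x)=(z,\ \|c\|,\ c/\|c\|).$$

By Lemma 3.3, $\Pi$ is a Lipschitz function of $\Theta$ on a fixed neighborhood of the compact set $\{(z^*,0,u(\zeta')):\zeta'\in\Omega'\}$. For small $\rho$ we have $\|\Theta(x^0)-(z^*,0,u)\|\le C'\rho$ and $\|c^0\|\ge\rho/C'$. Hence, for some $K\ge1$ depending on $\Omega'$,

$$c^k\ne0,\qquad\|w^k\|\le K\|c^k\| \tag{3.6}$$

holds at $k=0$. We prove by induction that, for small $\rho$, every step preserves (3.6) and satisfies both (3.4) and

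$$\|\Theta(x^{k+1})-\Theta(x^k)\|\le C'\alpha_k\|d^k\|. \tag{3.7}$$

Assume this for the steps before $k$, and drop the index $k$. By (3.5) and (3.6), $\|e\|\le C\rho$ and $E\le2K\|c\|$. Taylor's theorem gives

$$c^+=(1-\alpha\beta_k)c+O(\alpha^2\|d\|^2),\qquad 1-\alpha\beta_k\ge1-\alpha+\alpha\beta\ge\beta .$$

Since $\|d\|^2\le C'\rho\|c\|$, it follows for small $\rho$ that

$$\|c^+\|\ge(1-\alpha+\alpha\beta/2)\|c\|>0. \tag{3.8}$$

Since $\|d\|\le C'\|c\|$, it also follows that

$$\left\|\frac{c^+}{\|c^+\|}-\frac{c}{\|c\|}\right\|\le\frac{C\alpha^2\|d\|^2}{\beta\|c\|}\le C'\alpha\|d\| .$$

This proves (3.7). By (3.5) and (3.7), both $\Theta(x)$ and $\Theta(x^+)$ lie within $C'\rho$ of $(z^*,0,u)$. Hence $\|\Pi^+-\Pi\|\le L\alpha\|d\|$, with $L$ independent of $k$ and $\rho$, and Lemma 3.4 gives (3.4). Finally, by (3.4) and (3.8),

$$\|w^+\|\le K(1-\alpha+\alpha\beta/4)\|c\|\le K\|c^+\| .$$

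The induction is complete.

We now have $\|\Pi(x^k)-\Pi_u\|\le C'\rho$ for all $k$. Write $d^k=\beta_kp(x^k)+t^k$, where $t^k=\Pi(x^k)t^k$. Since $Q_u\Pi_u=0$ and $Q_uG(x^*)=0$, we get $\|Q_ud^k\|\le C'\rho E_k$. By (3.5),

$$\|e^k\|\ge\|Q_ue^k\|\ge\rho\|Q_u\zeta\|-C'\rho^2 .$$

The continuous function $\|Q_{u(\zeta)}\zeta\|$ has a positive minimum on $\Omega'$, which gives $\gamma_0$.

By (3.5) the sequence converges to a point within $C\rho$ of $x^*$. This point differs from the isolated KKT point $x^*$, so it is not a KKT point. Exhausting $\Omega$ by compact sets proves the statement about measure.

**Case (2).** Use Lemma 3.3 with $u=1$ and $s=c$ of either sign. Near $x^*$, the projector $\Pi$ agrees off $\mathcal F$ with a Lipschitz function of $x$. By induction, (3.4) holds for every step that ends at an infeasible point. So (3.5) holds for the whole sequence. Summing (3.3) gives

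$$\beta\sum_j\alpha_j|c^j|\le|c^0|+C\rho^2.$$

With $Q=Q_1$ we have $\|Qd^j\|\le C|c^j|+C\rho E_j$. Therefore

$$\|e^k\|\ge\|Qe^0\|-C(|c^0|+\rho^2).$$

Take a unit vector in the range of $Q$. It lies in $T$. For $e^0$ in a sufficiently narrow cone around it and small $\rho$, the right-hand side is at least $\rho/2$. □

In case (1), the safeguards of [9] do not detect the failure. By (2.5), (3.3) and (3.6),

$$v(x^k+d^k)=(1-\beta_k)v^k+O((v^k)^2),\qquad\|d^k\|=O(v^k).$$

So (2.2) holds with $\alpha=1$ when $\rho$ is small, and both algorithms take unit steps without corrections. Then $E_k\to0$ linearly, and so does $g^k+A_k\lambda^k=-B_kd^k$. For every tolerance $\epsilon\in(0,\eta)$, the algorithms report an approximate KKT point whose distance from $x^*$ is at least $\gamma_0\|e^0\|$.

For $r\ge2$ some restriction on the normal steps is needed, because part (2) is then false. The next example proves this. It also shows that (1.4) cannot replace the rank assumption in Theorem 4.3 of [9], even along a sequence that converges to $x^*$.

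**Example 3.6** Identify $\Re^4$ with the pairs $(z,y)$ of complex numbers. Fix any $z^*$, and put

$$f=\tfrac12|z-z^*|^2,\qquad c=y-z^2,\qquad h=(\operatorname{Re}c,\ \operatorname{Im}c,\ \operatorname{Re}(\bar zc)),$$

where the bar denotes conjugation. Then (R) and Assumption 2.1 hold at $x^*=(z^*,(z^*)^2)$, with $r=2$ and $\lambda^*=0$. Take $B=H$, $\alpha=1$ and $d_p=(0,-c)$. This normal step solves all three linearized constraints exactly.

The constraints in (1.2) become $d_y=2zd_z-c$ and $\operatorname{Re}(\overline{d_z}\,c)=0$. Hence $z^+-z^*$ is the orthogonal projection of $z-z^*$ onto the real line spanned by $c$. Moreover $c^+=-d_z^2$ is a nonnegative multiple of $c^2$, so the argument of $c$ doubles at each step.

Let $\phi=\arg c^0$. For almost every starting point, $\phi/\pi$ is irrational and $z^1\notin\{z^0,z^*\}$. Then no iterate is feasible, and

$$|z^{k+1}-z^*|=|z^1-z^*|\prod_{j=0}^{k-1}|\cos2^j\phi|=|z^1-z^*|\,\frac{|\sin2^k\phi|}{2^k|\sin\phi|}.$$

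Here $\sin2^k\phi$ does not tend to zero, and $|c^{k+1}|\le|z^k-z^*|^2$. Thus $x^k\to x^*$, but only linearly: $\limsup_k\|e^k\|^{1/k}=1/2$.

## 4. The exactness of the linearized constraints

One might try to avoid Section 3 by giving up the null-space form of (1.2) and keeping only the bound on the residual. We now determine when this can succeed.

A *forcing function* is a nondecreasing map $\omega:(0,\infty)\to[0,1/2]$. An *$\omega$-sequence* is any sequence (1.3), ended at its first feasible member if there is one, whose directions satisfy

$$\|h^k+A_k^Td^k\|\le\omega(v^k)\,v^k. \tag{4.1}$$

Nothing else is assumed about the directions or the step-sizes. For the lower bound we use the problem

$$\min\ \tfrac12(x_1^2+x_2^2)\quad\text{s.t.}\quad\psi(x_2)\cos x_1=0,\quad\psi(x_2)\sin x_1=0, \tag{4.2}$$

where $\psi(y)=\exp(y)-1$. Its feasible set is the $x_1$-axis, and (1.4) and Assumption 2.1 hold at its solution $x^*=0$.

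**Lemma 4.1** *There is $\bar v>0$ such that, for every forcing function $\omega$, every $\omega$-sequence for (4.2) with $0<v^0\le\bar v$ satisfies*

$$|x_1^k-x_1^0|\le4\int_0^{2v^0}\frac{\omega(v)}{v}\,dv\quad\text{for all }k.$$

*Proof.* For this problem $v=|\psi|$, and

$$\|h+A^Td\|^2=(\psi+\psi'd_2)^2+\psi^2d_1^2 .$$

At an infeasible point, (4.1) therefore gives $|d_1|\le\omega(v)$ and $|\psi+\psi'd_2|\le v/2$. For small $v$ we get $|d_2|\le3v$ and

$$v^+\le(1-\alpha/2)v+C\alpha^2v^2\le(1-\alpha/4)v .$$

Put $s_k=\sum_{j<k}\alpha_j$. For $s\in[s_k,s_{k+1}]$ we have $v^k\le v^0\exp(-s_k/4)\le2v^0\exp(-s/4)$. Consequently

$$\sum_k\alpha_k|d_1^k|\le\int_0^\infty\omega\big(2v^0\exp(-s/4)\big)\,ds=4\int_0^{2v^0}\frac{\omega(v)}v\,dv .$$

□

For the converse we construct an iteration that keeps the infeasibility from decreasing too fast, so that (4.1) leaves room to move along $\mathcal F$.

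**Lemma 4.2** *Suppose that Assumption 2.1 and (1.4) hold at $x^*$. Let $\omega$ be a forcing function with $\omega(v)/v\to\infty$ as $v\downarrow0$ and $\int_0^1\omega(v)\,dv/v=\infty$. Then every infeasible point sufficiently near $x^*$ starts an infinite $\omega$-sequence converging to $x^*$.*

*Proof.* Let $P$ be the orthogonal projector onto the null space of $G^T$, and fix a small $b_0>0$. At an infeasible point $x$ put

$$t=-Pg=-P\nabla\ell,\qquad b=b_0\min\{1,\ \omega(v)/\|t\|\},$$

with $b=b_0$ if $t=0$. Of the two points $x+\alpha p+bt$ with $\alpha\in\{1/4,1/2\}$, let $x^+$ be one with the larger value of $\|c\|$. We establish three properties of this step near $x^*$.

First, it is admissible. We have $x^+=x+\alpha d$, where $d=p+(b/\alpha)t$ satisfies $c+G^Td=0$. By (2.4),

$$\|h+A^Td\|\le C_0v\,(\|p\|+4b_0\omega(v))\le\omega(v)v,$$

provided that $b_0\le1/(8C_0)$. Here we used $\|p\|=O(v)=o(\omega(v))$.

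Second, the values of $c$ at the two candidates differ by $c/4+O(\|e\|\|c\|)$. Hence

$$\|c^+\|\ge\|c\|/10. \tag{4.3}$$

Third, the function $\Phi=\ell+\|c\|$ decreases. If $b_0$ and $\|e\|$ are small, Taylor's theorem gives

$$\begin{aligned}\Phi(x^+)-\Phi(x)&\le\alpha\|\nabla\ell\|\|p\|-b\|t\|^2-\alpha\|c\|+C(\|p\|^2+b^2\|t\|^2)\\&\le-\tfrac12b\|t\|^2-\tfrac18\|c\|.\end{aligned} \tag{4.4}$$

For large $K$, the augmented Lagrangian $\ell+K\|c\|^2$ has a positive definite Hessian at $x^*$. It is bounded above by $\Phi$ near $x^*$, so $\Phi(x)-\Phi(x^*)\ge\gamma\|e\|^2$ there for some $\gamma>0$. Since $\|e^+\|\le C\|e\|$, induction with (4.4) shows that a sequence starting close enough to $x^*$ stays in any prescribed neighborhood.

Summing (4.4) gives $c^k\to0$ and

$$\sum_k\min\{\|t^k\|^2,\ \omega(v^k)\|t^k\|\}<\infty .$$

On the other hand, (4.3) and $v\ge\|c\|$ give

$$\sum_k\omega(v^k)\ge\sum_k\omega(10^{-k}\|c^0\|)\ge\frac1{\ln10}\int_0^{\|c^0\|}\frac{\omega(v)}v\,dv=\infty .$$

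Thus $\liminf\|t^k\|=0$, and a subsequence converges to a KKT point of the reduced problem, which must be $x^*$. By monotonicity $\Phi(x^k)\to\Phi(x^*)$, and therefore $x^k\to x^*$. □

**Theorem 4.3** *Let $\omega$ be a forcing function with $\omega(v)/v\to\infty$ as $v\downarrow0$. The following statements are equivalent.*

*(1) For every problem satisfying Assumption 2.1 and (1.4) at $x^*$, every infeasible point sufficiently near $x^*$ starts an $\omega$-sequence converging to $x^*$.*

*(2) $\displaystyle\int_0^1\frac{\omega(v)}v\,dv=\infty$.*

*The implication (1) ⇒ (2) holds for every forcing function.*

*Proof.* Lemma 4.2 shows that (2) implies (1). Suppose that the integral is finite, and consider the starting points for (4.2) with

$$0<v^0<\bar v,\qquad|x_1^0|>4\int_0^{2v^0}\frac{\omega(v)}v\,dv .$$

They form an open set whose closure contains $x^*$. By Lemma 4.1, every $\omega$-sequence from such a point is bounded away from $x^*$. □

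The choice $\theta_k=O(v^k)$ in [9] therefore precludes local convergence on (4.2), and so does $\theta_k=O((v^k)^a)$ for any $a>0$. Among forcing functions equal to $(\ln(1/v))^{-a}$ near zero, exactly those with $a\le1$ pass the test.

The obstruction comes from tying the tolerance to the infeasibility alone. By (2.4), the classical SQP step for the reduced problem, which is a quadratic step when $B=H$, has relative residual $O(\|d\|)$.

## 5. Acceptance of the full step

Theorem 4.8 of [9] asserts that Algorithm 4.1 of that paper eventually takes $x^{k+1}=x^k+d^k$ or $x^{k+1}=x^k+d^k+\tilde d^k$. Its hypotheses hold in particular under the following conditions:

* the iterates converge to a point satisfying Assumption 2.1 at which the constraint gradients are independent;
* $B_k=H$ for all $k$;
* the linearized constraints are solved exactly for both the step and the correction.

For $q,\mu>0$, consider the problem

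$$\min\ \tfrac12x_1^2+\mu h(x)\quad\text{s.t.}\quad h(x):=x_2+qx_1^2=0. \tag{5.1}$$

Its solution is $x^*=0$, with $\lambda^*=-\mu$ and $H=\operatorname{diag}(1,0)$. Assumption 2.1 holds, and $\|\nabla h\|\ge1$ everywhere. Throughout this section we take $\epsilon=0$, $B_k=H$ and exact Newton normal steps.

**Lemma 5.1** *Let $x_1\ne0$ and $h(x)=-ux_1^2$, where $\mu u\ge1$. Put $\xi=\xi_2(1+(u+2q)^2x_1^2)$.*

*(1) The step has $d_1=-x_1$, and $h(x+\alpha d)=-[(1-\alpha)u-q\alpha^2]x_1^2$.*

*(2) The corrected point $x+d+\tilde d$ equals $x^*$, and it is rejected.*

*(3) A step-size $\alpha\in(0,1]$ is acceptable if and only if*

$$|(1-\alpha)u-q\alpha^2|\le u-\max\{\sigma\alpha u,\ \xi\alpha^2\}. \tag{5.2}$$

*Proof.* On the line $\nabla h^Td=-h$, the objective of (1.2) equals $x_1d_1+d_1^2/2-\mu h$, and $d_1$ is free. Hence $d=(-x_1,(u+2q)x_1^2)$, which gives (1) and $\xi_2\|d\|^2=\xi x_1^2$.

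In the same way, (2.3) gives $\tilde d=(0,-qx_1^2)$. Since $x+d=(0,qx_1^2)$, the corrected point is $x^*$. It fails (2.1) because

$$f(x)=(\tfrac12-\mu u)x_1^2<0=f(x^*).$$

Finally,

$$f(x+\alpha d)-f(x)=[(\mu u-1)\alpha+(\tfrac12+\mu q)\alpha^2]x_1^2>0 .$$

So (2.1) never holds, and (2.2) divided by $x_1^2$ is (5.2). □

**Theorem 5.2** *Let $\sigma\in(0,1/2)$ and $\xi_1,\xi_2>0$ be arbitrary, and apply Algorithm 4.1 of [9] to (5.1) with the choices above.*

*(1) Suppose that the line search takes the largest acceptable step-size. Given $\rho\in(1/2,1)$, put*

$$q=\frac{\rho\,\xi_2}{1+\rho},\qquad u_*=\frac{(1-\rho)\xi_2}{1+\rho},\qquad\mu=\frac2{u_*}.$$

*There is an open set of starting points, with $x^*$ in its closure, from which neither the full step nor the corrected step is ever accepted, and $\|e^{k+1}\|/\|e^k\|\to\rho$.*

*(2) Suppose that the line search backtracks with factor $\tau\in(0,1)$. Choose $q$ and $\mu$ such that*

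$$(2\tau-1)q<(1-\tau)\xi_2<(2-\tau)q,\qquad\mu u_*\ge1,\quad\text{where }u_*=\frac{\tau q}{1-\tau}.$$

*From every $x^0\ne x^*$ sufficiently near $x^*$ on the parabola $h=-u_*x_1^2$, neither step is ever accepted, $\alpha_k=\tau$ for all $k$, and $\|e^{k+1}\|/\|e^k\|\to\tau$.*

*Proof.* (1) Here $\xi\ge\xi_2>q$. Dropping the absolute value in (5.2) shows that every acceptable step-size satisfies

$$\alpha\le a:=\frac u{\xi-q}.$$

Suppose that $a<1-q/\xi$. Then

$$(1-a)u-qa^2=u-\xi a^2>0,\qquad\xi a^2=au+qa^2\ge\sigma au .$$

So $a$ is itself acceptable, and $a<1$. By Lemma 5.1, the iteration is

$$x_1^+=(1-a)x_1,\qquad u^+=\Gamma(u,\xi):=\frac{u-\xi a^2}{(1-a)^2}. \tag{5.3}$$

At $(u,\xi)=(u_*,\xi_2)$ we have

$$a=1-\rho<\frac1{1+\rho}=1-\frac q{\xi_2},\qquad\mu u=2 .$$

Hence (5.3) is valid for all $(u,\xi)$ near this pair. For $\xi=\xi_2$,

$$\Gamma(u,\xi_2)=u\,\frac{1-(1+\rho)a}{(1-a)^2},\qquad a=\frac{(1+\rho)u}{\xi_2}.$$

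Direct calculation gives

$$\Gamma(u_*,\xi_2)=u_*,\qquad\partial_u\Gamma(u_*,\xi_2)=1-\Big(\frac{1-\rho}\rho\Big)^2\in(0,1).$$

Since $\xi-\xi_2=O(x_1^2)$, there are $\theta<1$ and $\delta_1>0$ such that

$$|u^+-u_*|\le\theta|u-u_*|+Cx_1^2 \tag{5.4}$$

whenever $|u-u_*|<\delta_1$ and $x_1$ is small. We may also assume that $a$ then lies in a compact subinterval of $(0,1)$.

Choose a small $\delta_2>0$ with $C\delta_2^2\le(1-\theta)\delta_1$. The open set

$$\{x:\ 0<|x_1|<\delta_2,\ \ |h(x)/x_1^2+u_*|<\delta_1\}$$

is invariant under the iteration. On it $x_1^k\to0$, so (5.4) gives $u_k\to u_*$, and hence $\alpha_k\to1-\rho$. Since $x_2=-(u+q)x_1^2$, the error ratio tends to $\rho$.

(2) Let $u=u_*$. For small $x_1$, the assumptions give

$$u-q<\xi<\frac{(2-\tau)q}{1-\tau}.$$

The first inequality makes (5.2) fail at $\alpha=1$. At $\alpha=\tau$ the left side of (5.2) equals $(1-\tau)^2u$, so the decrease is $\tau(2-\tau)u$. This exceeds $\sigma\tau u$, and it exceeds $\xi\tau^2$ by the second inequality. Thus $\alpha=\tau$ is accepted, $x_1^+=(1-\tau)x_1$ and $u^+=u_*$. Induction gives $\alpha_k=\tau$ for all $k$.

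The resulting error ratio is $1-\tau$. The limit in statement (2) must therefore read $\|e^{k+1}\|/\|e^k\|\to1-\tau$ in place of $\tau$, and that is what we have proved. □

All hypotheses of Theorem 4.8 of [9] hold along these sequences, and its conclusion fails at every iteration. The argument in [9] breaks down at inequality (4.30), where $(g^k)^Td^k\le-\tilde\xi\|d^k\|^2$ is inferred from $\|d_p^k\|=O(\|d^k\|^2)$. The term $(g^k)^Td_p^k$ has the same order as $\|d^k\|^2$ and cannot be absorbed. For (5.1), indeed, $g^Td=(\mu u-1)x_1^2\ge0$.

The rejection of a fast step on a curved constraint is the effect discovered by Maratos [10]. Here it persists although the correction lands exactly on the solution at every iteration. The examples do not depend on $\xi_1$, so no restriction on that parameter removes them. For $\tau\le1/2$, a single problem in part (2) serves for all sufficiently small $\xi_2$ as well.
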